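# Combining Black-Box Heuristics Online When Runs Can Be Forked

Claude

*Autonomous unpublished manuscript*

## Abstract

A run of a randomized heuristic can be suspended or restarted. It can also be *forked*, that is, copied and continued with fresh random bits. We study how to allocate CPU time among $k$ heuristics using all three operations, when a run lasts at most $B$ steps and reveals only whether it has returned an answer. Forking can save a factor $\Omega(B)$ over every task-switching or restart schedule, but it turns a schedule into a collection of trees. We give an efficient online strategy whose expected CPU time, on any instance sequence fixed in advance, is at most $16+\epsilon$ times that of any such schedule, plus $\tilde O(kBM)$ for fixed $\epsilon$. Here $M$ is that schedule's largest expected time on one instance. The additive term is optimal up to logarithmic factors. The proof rests on a comparison theorem: the expected level sizes of a tree suffice to reproduce its success probability up to a constant factor, simultaneously for all heuristics.

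## Introduction

Solvers for hard combinatorial problems often differ by orders of magnitude on the same instance, and so do two runs of one randomized solver. Algorithm portfolios turn this variation into a speedup by dividing CPU time among several runs (Huberman, Lukose, & Hogg 1997; Gomes & Selman 2001). Streeter, Golovin, and Smith (2007a) showed that a good division can be learned online while treating every solver as a black box.

Their schedules do not exhaust what can be done with a black box. Suppose a heuristic has an expensive first phase that usually goes well and a cheap second phase that usually goes badly. Restarting pays for the first phase on every attempt. It is better to save the state between the phases and retry from there. If the first phase occasionally goes badly too, it should occasionally be redone. With many phases the best schedule is a tree, and the user may not know where the phases begin or end.

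This paper asks whether an online learner can compete with *every* schedule that switches, restarts, and forks. Two things make this difficult. First, steps are complementary: a long prefix may be worth running only because of the branches that will leave it, so the usual greedy analysis does not apply. Second, the learner sees no measure of progress, and must infer where to branch from answers alone.

We show that a constant competitive ratio is nevertheless achievable. The learner only needs to decide how many runs to keep at each depth, and a simple experiment tells it which of these numbers to increase.

### Definitions and notation

We have heuristics $h_1,\dots,h_k$ and instances $x_1,\dots,x_n$. Each step of a run takes unit time and consumes a fresh independent seed. The running time of $h_j$ on $x_i$ is a random variable $\tau_{i,j}\in\{1,\dots,B\}\cup\{\infty\}$. Our only assumption about it is that the first $d$ seeds determine whether $\tau_{i,j}\le d$. All answers are correct.

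**Definition (fork schedule).** *A* fork schedule *grows $k$ rooted trees of height at most $B$. The root of tree $j$ is the initial state of $h_j$. At each time step the schedule selects an existing node and gives it a child, by advancing a copy of that node's state one step with a fresh seed.*

A node of depth $d$ in tree $j$ is *successful* on $x_i$ if the seeds on its path give $\tau_{i,j}\le d$. A tree *succeeds* if it contains a successful node. We write $c_i(S)$ for the expected time at which $S$ first creates a successful node on $x_i$. Schedules may be randomized, independently of the seeds. Copying is free until the section on costly forks.

Schedules that only switch and restart are those in which no non-root node has two children. At the other extreme, consider any strategy that can start, copy, and advance runs, and observes only their answers. Until the first answer, all its observations are the same. It therefore behaves as a randomized fork schedule until then.

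For a finite tree $\Gamma$, let $W_d(\Gamma)$ be its number of nodes at depth $d$. When the heuristic and instance are fixed, $P(\Gamma)$ is the probability that $\Gamma$ succeeds. Throughout, $0<\epsilon\le\frac14$, the notation $O(\cdot)$ hides absolute constants, and
$$\Lambda=\epsilon^{-4}\,kB\,\ln^2(kB/\epsilon).$$

### Summary and contributions

Our results concern three settings.

1. **Offline.** Given upper bounds on the expected level sizes of a random tree $\Gamma$, we construct a random tree whose expected level sizes are those bounds. For every heuristic and instance, it succeeds with probability at least $1-e^{-P(\Gamma)/4}$.

2. **Learning-theoretic.** Suppose instances are drawn independently from a distribution, and a schedule $S$ has expected time at most $M$ on each of them. Then $O(\Lambda M/\epsilon)$ expected training time suffices to produce a randomized schedule whose expected cost is within $16+O(\epsilon)$ of that of $S$.

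3. **Online.** This is our main result. For every instance sequence fixed in advance and every fork schedule $S$, our strategy uses expected CPU time at most
$$(16+O(\epsilon))\sum_{i=1}^n c_i(S)+O(\Lambda)\max_i c_i(S).$$
For any constant ratio, the coefficient of $\max_i c_i(S)$ must be $\Omega(kB)$ as $kB$ grows.

We do not determine the best ratio achievable efficiently. Ratios below 4 are NP-hard.

## Related Work

### Algorithm portfolios

Streeter, Golovin, and Smith (2007a; 2007b) gave offline 4-approximations for task-switching and restart schedules, extending the analysis of min-sum set cover by Feige, Lovász, and Tetali (2004). Streeter and Golovin (2008) obtained ratio 4 online in polynomial time. As applied to portfolios by Streeter and Smith (2008), that algorithm has an additive term $O(n^{3/4})$ when the time per instance is capped. Gergatsouli and Tzamos (2022) treat online min-sum set cover and Pandora's box through convex relaxations.

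None of these methods forks, so each can be a factor $\Omega(B)$ from our benchmark (Theorem 1). Against schedules without forks, their best ratio of 4 is better than ours. We borrow from Streeter and Golovin the use of separate experts algorithms for different parts of a schedule. We also use multiplicative weights (Freund & Schapire 1997) and occasional paid feedback (Cesa-Bianchi, Lugosi, & Stoltz 2005).

### Copying runs

Aldous and Vazirani (1994) copy runs that are seen to be doing well. Azarmehr, Behnezhad, and Ghafari (2026) characterize optimal rewinding strategies for reaching a target when states are visible. Azarmehr *et al.* (2026) study rewinding under partial observation, with the goal of identifying the initial state.

In the RESTART method of rare-event simulation (Villén-Altamirano & Villén-Altamirano 1991), copies are made when an importance function rises past a threshold, and are discarded when it falls back. Our random trees use this discarding rule. In place of an importance function on states, they use a learned function of depth.

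### Comparing trees

Lyons (1992) estimated percolation probabilities on trees by capacities, within a factor of two. Our Claim 1 is in the spirit of that estimate and uses the standard device of considering the leftmost success.

Pemantle and Peres (1994) proved that a spherically symmetric tree dominates every tree whose levels are no larger. Their proof gives a bound on the failure probability that is log-convex in the level sizes. Pemantle and Peres (1995) obtained constant-factor comparisons for Galton–Watson trees.

Those comparisons concern paths that reach one common final depth. A heuristic can answer at any depth, so short branches matter and useful level sizes can rise and fall many times. Theorems 2 and 3 cover this case. They also provide a linear bound that can be sampled through black-box runs, which is what makes learning possible.

## The Offline Setting

### The value of forking

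Forking can yield a large speedup, but not without knowledge of the instances.

**Theorem 1.** *For every integer $K\ge B$ there is a family of $kB$ instances with the following properties.*

*(a) Each instance has a fork schedule of cost at most $2K$.*

*(b) On some instance, every schedule without forks costs at least $BK$.*

*(c) Every randomized fork schedule has average cost at least $kBK/2$ over the family.*

*Proof.* On instance $(j,d)$, step $d$ of $h_j$ answers with probability $1/K$, depending only on that step's seed. No other step of any heuristic answers.

For (a), run $h_j$ for $d-1$ steps and repeatedly fork the resulting state. The cost is $d-1+K$.

For (b), take $d=B$. Without forks, each attempt needs $B$ steps of its own.

For (c), each node is an attempt for exactly one pair $(j,d)$. The probability of an answer by time $t$, averaged over the family, is thus at most $t/(kBK)$. Summing the failure probabilities over $0\le t<kBK$ gives the bound. □

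For one heuristic, the universal sequence of Luby, Sinclair, and Zuckerman (1993) is within a logarithmic factor of the best restart strategy. Taking $k=1$ and $K=B$ in (a) and (c) shows that forking has no such universal sequence.

### Computational complexity

With deterministic heuristics and $B=1$, choosing a fork schedule is the min-sum set cover problem, as Streeter, Golovin, and Smith (2007a) observed for task-switching schedules. Approximation within any constant below 4 is therefore NP-hard (Feige, Lovász, & Tetali 2004).

### A random tree with prescribed level sizes

For the rest of this section, fix one heuristic and one instance, with running time $\tau$. A *profile* is a vector $w\in(0,\infty)^B$.

**Definition (ranked tree).** *In the random tree $\mathcal T(w)$, each node of depth $d\ge1$ has a* rank *in $(0,w_d]$. The tree is generated as follows, using independent Poisson processes.*

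1. *The ranks of the root's children form a Poisson process of intensity 1 on $(0,w_1]$.*
2. *A node of depth $d<B$ and rank $u$ has an* heir, *a child of the same rank, if and only if $u\le w_{d+1}$.*
3. *If $w_{d+1}>w_d$, that node also has* new children. *Their ranks form a Poisson process of intensity $1/w_d$ on $(w_d,w_{d+1}]$.*

By induction, the mean measure of the ranks at depth $d$ is Lebesgue measure on $(0,w_d]$. Hence $\mathbb E\,W_d(\mathcal T(w))=w_d$.

Let $H(w)$ be the expected number of children of the root whose subtrees succeed. That number is Poisson, so $\mathcal T(w)$ fails with probability $e^{-H(w)}$.

### Finding bottlenecks

The following experiment indicates where a profile is too narrow.

> **Probe with profile $w$:**
>
> 1. Perform one run, called the *spine*, until it answers or completes $B$ steps. Let $\tau$ be its running time.
> 2. At each spine node of depth $1\le d<\min\{\tau,B\}$, create new children by rule 3. Grow their subtrees by rules 2 and 3, and execute them. Let $\sigma$ be the least $d$ for which one of these subtrees succeeds. If there is none, let $\sigma=\tau$.
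> 3. Repeat step 2 independently on the same spine, obtaining $\sigma'$.
> 4. If $\sigma$ and $\sigma'$ are both finite, return the depth between them (inclusive) at which $w$ is smallest, breaking ties toward smaller depths. Otherwise return nothing.

Let $w_{\min}=\min_d w_d$. A full-length spine with one set of side trees is distributed as the subtree of a depth-one node of rank at most $w_{\min}$. The expected number of such nodes in $\mathcal T(w)$ is $w_{\min}$, so each such subtree has expected size at most $\|w\|_1/w_{\min}$. Thus
$$\mathbb E[\text{time of a probe}]\le 2\|w\|_1/w_{\min}.\tag{1}$$

Let $\lambda_d$ be the probability that the probe returns $d$. We regard it as a price for each node at depth $d$.

**Theorem 2.** *For every heuristic, instance, and profile $w$:*

*(a) $\sum_d\lambda_d w_d\le 2H(w)$.*

*(b) Every finite tree $\Gamma$ of height at most $B$ satisfies $P(\Gamma)\le 2\sum_d\lambda_d W_d(\Gamma)$.*

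*Proof.* See Appendix A. □

The prices are obtained from $w$ alone, yet they bound the success probability of every tree.

**Theorem 3.** *Let $\Gamma$ be a random tree of height at most $B$, independent of the seeds, with $\mathbb E\,W_d(\Gamma)\le w_d$ for all $d$. For every heuristic and instance, $\mathcal T(w)$ succeeds with probability at least $1-e^{-P(\Gamma)/4}$.*

*Proof.* Average Theorem 2(b) over $\Gamma$ and apply Theorem 2(a). This gives $P(\Gamma)\le4H(w)$. □

**Remark 1.** Executing these trees requires little storage for solver states. Sample the shape first, then traverse it depth-first, visiting each node's largest subtree last. A state is retained only while we are inside a subtree of at most half the size. A tree with $m$ nodes therefore needs $O(\log m)$ stored states.

## The Learning-Theoretic Setting

Suppose instances are drawn independently from a fixed distribution. Let $C(S)$ be the mean cost of $S$ under that distribution.

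**Theorem 4.** *There is a procedure that, given $m\ge1$, uses at most $m$ training instances and outputs a randomized fork schedule $\hat S$ with the following guarantee. For every fork schedule $S$ whose expected time is at most $M$ on almost every instance,*
$$\mathbb E\,C(\hat S)\le(16+O(\epsilon))\,C(S)+O(\Lambda M/m).$$
*The expected CPU time of training is at most $m$ times the right-hand side.*

*Proof.* See Appendix A. □

Taking $m=\lceil\Lambda M/(\epsilon C(S))\rceil$ gives ratio $16+O(\epsilon)$ after expected training time $O(\Lambda M/\epsilon)$.

We also obtain an offline approximation algorithm. Use the uniform distribution on $x_1,\dots,x_n$, for which $M\le nC(S)$, and take $m=\lceil\Lambda n/\epsilon\rceil$. The output is a $(16+O(\epsilon))$-approximation in expectation. The algorithm needs only black-box access, and its expected CPU time is $O(\Lambda/\epsilon)$ times the optimal total cost.

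## The Online Setting

An adversary now fixes a sequence $x_1,\dots,x_n$. We must solve each instance before receiving the next, and we learn only the outcomes of steps that we execute. We may keep experimenting on an instance after seeing an answer. Every executed step counts toward CPU time.

Our strategy divides its work on each instance into *slots* $t=1,2,\dots$. Slot $t$ belongs to *stage* $\lfloor\log_{1+\epsilon}t\rfloor$. Each stage has a weight for each of the $N=kB$ pairs $(j,d)$. The weights start at 1 and persist across instances. Let $\gamma=\epsilon^3/N$.

> **Bottleneck strategy.** On each instance, for $t=1,2,\dots$:
>
> 1. Normalize the weights of the current stage to a probability vector $p$. Define profiles $w_1,\dots,w_k$ by
> $$w_{j,d}=\epsilon\,p_{j,d}+\epsilon^2/N.$$
> 2. For each $j$, execute an independent tree $\mathcal T(w_j)$ with $h_j$. If any of these trees succeeds, move to the next instance.
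> 3. Otherwise, with probability $k\gamma$, choose $j$ uniformly and probe $h_j$ with profile $w_j$. If the probe returns $d$, multiply the current stage's weight for $(j,d)$ by $1+\epsilon$.

**Theorem 5.** *Fix an instance sequence and a possibly randomized fork schedule $S$ with $M=\max_i c_i(S)<\infty$. The bottleneck strategy, which knows only $k$, $B$, and $\epsilon$, solves every instance with probability one. Its expected total CPU time is at most*
$$(16+O(\epsilon))\sum_{i=1}^n c_i(S)+O(\Lambda M).$$

*Conversely, if an online strategy guarantees expected time at most $\alpha\sum_i c_i(S)+\beta\max_i c_i(S)$ for all sequences and all $S$, then $\alpha+\beta\ge kB/4$.*

*Proof.* For the converse, take $n=1$ and apply parts (a) and (c) of Theorem 1. For the upper bound, see Appendix A. □

Thus, for fixed $\epsilon$ and up to logarithms, the additive cost of learning over the entire sequence equals the worst-case cost of solving one unfamiliar instance.

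**Remark 2.** Decisions are cheap. For each stage, store the total weight and a binary tree of partial sums over the depth-one weights. Draw the total number of depth-one nodes in a slot as one Poisson variable, and assign each to a heuristic in $O(\log 2k)$ operations. Every other node takes $O(1)$ expected operations, and an update takes $O(\log 2k)$. A slot creates $O(\epsilon)$ nodes in expectation. Apart from initializing stages, it therefore needs $O(\log 2k)$ expected arithmetic operations and random draws.

## The Generalization to Costly Forks

Copying a solver may be much slower than advancing it. Suppose a step costs an extra $\phi$ time units whenever it starts from a root or from a node that already has a child, where $\phi\ge0$ is a known integer. The cost of a tree is then its number of non-root nodes plus $\phi$ times its number of non-root leaves.

**Theorem 6.** *When both the learner and $S$ pay these costs, the upper bound of Theorem 5 is achievable with $kB$ replaced by $k(B+\phi)$ in $\Lambda$.*

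*Proof.* See Appendix A. □

The modified strategy keeps a weight for each interval of depths, so it uses $O(kB^2)$ weights per stage.

## Conclusions

Forking can make black-box heuristics polynomially faster than switching and restarting alone. We showed that this gain can be learned online up to a constant factor, with an additive term that is optimal up to logarithms. The reason is that level sizes determine a nearly best tree, and two sets of branches on a common spine reveal which level to widen.

The best efficiently achievable ratio remains open between 4 and 16. Our results are theoretical, and we have not measured how much existing solvers gain from forking.

## Appendix A: Proofs

For the analysis, we assign seeds to all nodes of a tree, including nodes that are never executed. Descendants of successful nodes are successful. The subtree of a node includes the node itself.

### Proof of Theorem 2

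Let $\mathcal F_d$ be generated by the first $d$ seeds of the spine. Put $w_0=0$. For $0\le a<B$, let $J_a=(w_a,w_{a+1}]$, which is empty if $w_{a+1}\le w_a$.

For $u\in J_a$, let $b(a,u)$ be the largest $b\le B$ such that $w_{a+1},\dots,w_b\ge u$. A child of rank $u$ at depth $a+1$, together with its successive heirs, occupies exactly the depths in $(a,b(a,u)]$.

Let $q_a(u)$ be the conditional probability, given $\mathcal F_a$, that the subtree of such a child succeeds when attached to the spine at depth $a$. Then $H(w)=\int_{J_0}q_0(u)\,du$. Define
$$r_a=\frac1{w_a}\int_{J_a}q_a(u)\,du\quad(1\le a<B),\qquad r_B=0.$$
By Poisson thinning, the new subtrees at depth $a$ all fail with conditional probability $e^{-r_a}$. Hence
$$D_d:=\mathbb P[\sigma>d\mid\mathcal F_B]=\mathbf 1[\tau>d]\,e^{-(r_1+\dots+r_d)}.$$
The sequence $D_d$ is nonincreasing, $D_0=1$, and $D_d$ is $\mathcal F_d$-measurable. Since $\sigma$ and $\sigma'$ are independent given the spine,
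$$\mathbb P\big[\sigma,\sigma'\in(a,b]\big]=\mathbb E(D_a-D_b)^2.\tag{2}$$

**Part (a).** Abbreviate $b=b(a,u)$. The subtree defining $q_a(u)$ fails exactly when its line of heirs fails and all new subtrees along that line fail. Therefore
$$\mathbb E[D_a-D_b\mid\mathcal F_a]=D_a\,q_a(u).\tag{3}$$
(Both sides vanish if $\tau\le a$.)

For a fixed $u>0$, the intervals $(a,b(a,u)]$ with $u\in J_a$ are the maximal intervals of depths on which $w\ge u$. Consequently, for $1\le d\le d'\le B$,
$$\sum_a\int_{J_a}\mathbf 1\big[d,d'\in(a,b]\big]\,du=\min\{w_d,\dots,w_{d'}\}.\tag{4}$$
Apply (4) to the depths $\sigma,\sigma'$ when both are finite, and use (2). This gives
$$\sum_d\lambda_dw_d=\sum_a\int_{J_a}\mathbb E(D_a-D_b)^2\,du.$$

Now write $(D_a-D_b)^2=2D_a(D_a-D_b)-(D_a^2-D_b^2)$. By (3), the first term contributes
$$2H(w)+\sum_{d=1}^B w_d\,\mathbb E[2r_dD_d^2].$$
By telescoping and (4) with $d=d'$, the subtracted term contributes
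$$\sum_{d=1}^B w_d\,\mathbb E[D_{d-1}^2-D_d^2].$$
Finally, $D_{d-1}\ge e^{r_d}D_d$, so $D_{d-1}^2-D_d^2\ge2r_dD_d^2$. This proves (a).

**Part (b).** We may assume that $\Gamma$ has a node other than its root $o$. For a node $v$, let $v^-$ be its parent, and let $\mathcal F_v$ be generated by the seeds on its path. Sums over nodes exclude $o$.

**Claim 1.** *Let $g$ be a constant. For each $v\ne o$, let $\xi_v$ be bounded and $\mathcal F_v$-measurable, with $\mathbb E[\xi_v\mid\mathcal F_{v^-}]=0$. Set $G_o=g$ and $G_v=G_{v^-}+\xi_v$. If $G_v\ge1$ at every successful node, then*
$$P(\Gamma)\le2\Big(g^2+\sum_v\mathbb E\,\xi_v^2\Big).$$

*Proof (of Claim 1).* Write $P=P(\Gamma)$, and list the nodes in depth-first preorder. Define

- $z_v$, the probability given $\mathcal F_v$ that the subtree of $v$ fails;
- $\bar z_v=\mathbb E[z_v\mid\mathcal F_{v^-}]$;
- $L_v$, the probability given $\mathcal F_{v^-}$ that no node before $v$ is successful, with $L_o=1$.

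Given $\mathcal F_v$, the earlier nodes and the subtree of $v$ are independent. So the first successful node lies in that subtree with conditional probability $L_v(1-z_v)$.

Evaluate $G$ at the first successful node, when there is one, and take expectations. This gives
$$P\le gP+\sum_v\mathbb E[\xi_vL_v(1-z_v)]=gP+\sum_v\mathbb E[\xi_vL_v(\bar z_v-z_v)].\tag{5}$$
The equality holds because $L_v(1-\bar z_v)$ is $\mathcal F_{v^-}$-measurable.

Put $\alpha_v=\mathbb E[L_v^2(1-\bar z_v^2)]$ and $\beta_v=\mathbb E[L_v^2(1-z_v^2)]$. Then
$$\mathbb E[L_v^2(\bar z_v-z_v)^2]=\alpha_v-\beta_v.$$

Let $v$ be any node, possibly the root, with children $c_1,c_2,\dots$ in order. If $v$ is successful, every $L_{c_i}$ is zero. Otherwise $L_{c_i}=L_v\prod_{l<i}\bar z_{c_l}$ and $z_v=\prod_i\bar z_{c_i}$, so $\sum_iL_{c_i}^2(1-\bar z_{c_i}^2)$ telescopes to $L_v^2(1-z_v^2)$. Taking expectations gives $\sum_i\alpha_{c_i}\le\beta_v$. Adding these inequalities over all nodes, including the root, we obtain
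$$\sum_v(\alpha_v-\beta_v)\le\beta_o=2P-P^2.$$
The Cauchy–Schwarz inequality applied to (5) now yields
$$P^2\le\Big(g^2+\sum_v\mathbb E\,\xi_v^2\Big)\big(P^2+2P-P^2\big),$$
which proves the claim. □

We build such variables from $D$. Let $b(v)$ be the greatest depth in the subtree of $v$. If $v$ has depth $d\le b$, let $X_b(v)$ be the function $\mathbb E[D_b\mid\mathcal F_d]$ evaluated on the seeds of $v$'s path. Set
$$g=1-X_{b(o)}(o),\qquad \xi_v=X_{b(v)}(v^-)-X_{b(v)}(v).$$
Each $\xi_v$ has conditional mean zero.

Since $b(v)\le b(v^-)$ and $D$ is nonincreasing, $X_{b(v)}(v^-)\ge X_{b(v^-)}(v^-)$. Induction along each path therefore gives $G_v\ge1-X_{b(v)}(v)$. At a successful node $X_{b(v)}(v)=0$, so Claim 1 applies.

Let every non-root internal node select one child with the same value of $b(\cdot)$. This partitions the non-root nodes into downward paths, one per leaf. On a path occupying depths $(a,b]$, the variables $\xi_v$ are the increments of one martingale. Their second moments sum to
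$$\mathbb E\big(D_b-\mathbb E[D_b\mid\mathcal F_a]\big)^2\le\mathbb E(D_b-D_a)^2,$$
because $D_a$ is $\mathcal F_a$-measurable.

One of the paths occupies $(0,b(o)]$. Its bound also absorbs $g^2$, since
$$g^2+\operatorname{Var}D_{b(o)}=\mathbb E(D_0-D_{b(o)})^2.$$
Claim 1 and (2) thus give
$$P(\Gamma)\le2\sum_{\text{paths }(a,b]}\mathbb P\big[\sigma,\sigma'\in(a,b]\big].\tag{6}$$

When the probe returns $d$, every path whose interval contains $\sigma$ and $\sigma'$ has a node at depth $d$. There are at most $W_d(\Gamma)$ such paths. When the probe returns nothing, there are none. This proves (b). □

### Proof of Theorem 5

Let $Y_i$ be the random time that $S$ takes on $x_i$, and let $OPT=\sum_i\mathbb E\,Y_i$. Markov's inequality gives $\mathbb P[Y_i\le2M]\ge\frac12$.

Let $T_i$ be the slot in which step 2 of the strategy first succeeds on $x_i$. Define
$$\pi_{i,t}=\mathbb P[T_i>t],\qquad U_t=\sum_i\pi_{i,t},\qquad A=\sum_{t\ge0}U_t=\sum_i\mathbb E\,T_i.$$
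Put $t_s=(1+\epsilon)^s$. Stage $s$ consists of the set $I_s$ of integers in $[t_s,t_{s+1})$. Let $m_s=\sum_i\mathbb P[T_i\in I_s]$.

In any slot write $H=\sum_jH(w_j)$, where term $j$ refers to $h_j$ on the current instance. Given the past, step 2 fails with probability $e^{-H}$.

**Claim 2.** *Given the past, an executed slot has expected CPU time at most $\epsilon(1+\epsilon)(1+2\epsilon)$. Moreover, $H\ge\eta:=\epsilon^2/(4NM)$.*

*Proof (of Claim 2).* Step 2 has expected cost at most $\sum_j\|w_j\|_1=\epsilon(1+\epsilon)$. By (1), step 3 costs at most $2\gamma N/\epsilon^2=2\epsilon$ times that amount.

A union bound over the first $\lfloor2M\rfloor$ nodes of $S$ shows that $\mathbb P[\tau_{i,j}\le B]\ge1/(4M)$ for some $j$. In $\mathcal T(w_j)$, each depth-one node of rank at most $\epsilon^2/N$ has heirs down to depth $B$. These nodes alone contribute at least $\eta$ to $H$. □

It follows that $U_{t+1}\le e^{-\eta}U_t$. In particular, $A$ is finite and every instance is solved almost surely.

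Set
$$\kappa=\frac{8(1+\epsilon)}\epsilon,\qquad R=\frac{\ln N}{2\gamma}.$$

**Claim 3.** *For every stage $s$ and every $y>0$,*
$$\sum_{t\in I_s}\sum_i\pi_{i,t}\,\mathbb P[Y_i\le y]\le\frac{\kappa y}2\,(m_s+R).$$

*Proof (of Claim 3).* Consider all executed slots of stage $s$, over all instances. In each, the weight of a pair $e$ is multiplied by $(1+\epsilon)^{g_e}$, where $g_e\in[0,1]$ indicates that a probe returned $e$. The total weight grows by a factor of at most $1+\epsilon\langle p,g\rangle$.

Compare the final weight of $e$ with the final total, and use $\ln(1+\epsilon)\ge\epsilon/(1+\epsilon)$. With sums taken over these slots, we get
$$\sum g_e\le(1+\epsilon)\Big(\sum\langle p,g\rangle+\frac{\ln N}\epsilon\Big).\tag{7}$$

Condition on the past at the start of such a slot on $x_i$. Let $\lambda=(\lambda_{j,d})$ collect the prices for the current profiles. The conditional mean of $g$ is $\gamma e^{-H}\lambda$. Since $\epsilon p\le w$, Theorem 2(a) gives
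$$\mathbb E[\langle p,g\rangle\mid\text{past}]\le\frac{2\gamma}\epsilon He^{-H}\le\frac{2\gamma}\epsilon(1-e^{-H}).$$
The last factor is the probability that this slot is $T_i$. Taking expectations in (7), we find that for every $e$,
$$\mathbb E\sum g_e\le\frac{2\gamma(1+\epsilon)}\epsilon\,(m_s+R).\tag{8}$$

Let $\nu_{j,d}$ be the expected number of depth-$d$ nodes that $S$ creates in tree $j$ by time $y$, if run without stopping. The vector $\nu$ is the same for all instances, and $\|\nu\|_1\le y$. Theorem 2(b) and a union bound over heuristics give $\langle\nu,\lambda\rangle\ge\frac12\mathbb P[Y_i\le y]$.

For slot $t$ on $x_i$, the expectation of $\mathbf 1[T_i\ge t]\,e^{-H}$ is $\pi_{i,t}$. Hence
$$\mathbb E\sum\langle\nu,g\rangle\ge\frac\gamma2\sum_{t\in I_s}\sum_i\pi_{i,t}\,\mathbb P[Y_i\le y].$$
The left-hand side is at most $y$ times the bound in (8). The claim follows. □

We now bound $A$ by considering three ranges of slots.

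*Stages with $t_s\le4\kappa M$.* Apply Claim 3 with $y=t_s/\kappa$. We have $\pi_{i,t}\mathbb P[Y_i\le y]\ge\pi_{i,t}-\mathbb P[Y_i>y]$, and $t<(1+\epsilon)\kappa y$ for $t\in I_s$. Therefore
$$\sum_{t\in I_s}U_t\le\frac{t_s}2(m_s+R)+\sum_{t\in I_s}\sum_i\mathbb P[(1+\epsilon)\kappa Y_i>t].\tag{9}$$
Over these stages, the terms $t_sR/2$ sum to $O(\kappa MR/\epsilon)$. The last terms sum to at most $(1+\epsilon)\kappa\,OPT$.

*Stages with $4\kappa M<t_s\le t_*$, where $t_*=\lceil1/(\epsilon\eta)\rceil$.* Apply Claim 3 with $y=2M$:
$$\sum_{t\in I_s}U_t\le2\kappa M(m_s+R)\le\frac{t_s}2m_s+2\kappa MR.\tag{10}$$
Since $t_*=O(NM/\epsilon^3)$, there are $O(\epsilon^{-1}\ln(N/\epsilon))$ such stages.

*Slots $t>t_*$.* By Claim 2 and the monotonicity of $U_t$,
$$\sum_{t>t_*}U_t\le U_{t_*}/\eta\le\epsilon\,t_*U_{t_*}\le\epsilon A.\tag{11}$$

Add (9), (10), (11), and $U_0=n$. Using $\sum_st_sm_s\le A$, we obtain
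$$\Big(\frac12-\epsilon\Big)A\le n+(1+\epsilon)\kappa\,OPT+O\big(\kappa MR\,\epsilon^{-1}\ln(N/\epsilon)\big).$$
By Claim 2, the expected CPU time is at most $\epsilon(1+\epsilon)(1+2\epsilon)A$. Since $n\le OPT$, this is at most
$$\frac{2(1+\epsilon)(1+2\epsilon)\big(\epsilon+8(1+\epsilon)^2\big)}{1-2\epsilon}\,OPT+O\big(\epsilon^{-4}NM\ln^2(N/\epsilon)\big).$$
The coefficient of $OPT$ is $16+O(\epsilon)$. □

### Proof of Theorem 4

Choose $I$ uniformly from $\{1,\dots,m\}$, and run the bottleneck strategy on $I-1$ training instances. Let $\hat S$ execute slots, including their probes, with the resulting weights held fixed, and stop at the first answer. This is a randomized fork schedule.

The online strategy changes no weight before the first answer on an instance. So $\mathbb E\,C(\hat S)$ is at most its expected time on an $I$-th independent instance. That is $1/m$ times its expected total time on $m$ independent instances, and the same total bounds the training time. Condition on these instances, apply Theorem 5, and average. □

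### Proof of Theorem 6

Set $N=k(B+\phi)$ and $\gamma=\epsilon^3/N$. Each stage now keeps a weight for every triple $e=(j,a,b)$ with $0\le a<b\le B$. Put $\ell_e=b-a+\phi$, and use the profiles
$$w_{j,d}=\epsilon\sum_{a<d\le b}\frac{p_{j,a,b}}{\ell_{j,a,b}}+\frac{\epsilon^2}N.$$
After probing $h_j$, multiply the weight of each $e=(j,a,b)$ by $(1+\epsilon)^{g_e}$, where
$$g_e=\mathbf 1\big[\sigma,\sigma'\in(a,b]\big]/\ell_e\in[0,1].$$
All other gains are zero. It suffices to verify Claims 2 and 3.

*Claim 2.* Each leaf of $\mathcal T(w)$ ends a line of heirs. The expected cost of $\mathcal T(w)$ is therefore at most
$$F(w)=\|w\|_1+\phi\sum_{a=0}^{B-1}(w_{a+1}-w_a)_+,\qquad w_0=0.$$
The function $F$ is subadditive and positively homogeneous, and it equals $b-a+\phi$ on the indicator of $(a,b]$. Hence $\sum_jF(w_j)\le\epsilon(1+\epsilon)$. Cost is additive over depth-one subtrees, so (1) holds with $F(w)$ in place of $\|w\|_1$. The lower bound on $H$ is unchanged, because $S$ creates at most $2M$ nodes by time $2M$.

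*Claim 3.* There are at most $N^2$ weights, so (7) holds with $2\ln N$ in place of $\ln N$. If a probe of $h_j$ returns $d$, every interval with positive gain contains $d$, so $\epsilon\langle p,g\rangle\le w_{j,d}$. If it returns nothing, then $g=0$. Theorem 2(a) thus gives (8) with $R$ doubled.

Finally, decompose the trees that $S$ builds by time $y$ into paths as in (6). Let $\nu_e$ be $\ell_e$ times the expected number of paths of type $e$. There is one path per leaf, so $\|\nu\|_1\le y$. Inequality (6) gives
$$\mathbb E[\langle\nu,g\rangle\mid\text{past}]\ge\tfrac12\gamma e^{-H}\,\mathbb P[Y_i\le y].$$
This proves Claim 3 with $R$ doubled. The final summation in the proof of Theorem 5 uses only the two claims, so it applies unchanged. □
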